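# Complete Coalition Preferences and Almost Periodic Wealth Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-sharing coalition is known to have a complete preference relation if the risk attitudes of its members do not depend on wealth. We determine how far wealth independence can be relaxed for two or more agents with continuous, monotone, risk-averse preferences and unrestricted side payments, without assuming convexity. Completeness forces the coalition's premium for every bounded risk to be an almost periodic function of wealth. This restriction is exact: the sets of wealth levels at which a complete coalition can approve a bounded risk are precisely the zero sets of almost periodic functions. Two identical mean-deviation agents realize every finite union of closed periodic sets. In contrast, one mean-deviation member with convex preferences eliminates all wealth effects of a complete coalition on bounded risks.

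**KEY WORDS:** risk sharing, theory of choice, mean-deviation analysis, transferable utility, almost periodic functions

## 1. INTRODUCTION

Partners in a risky project must decide both whether to undertake it and how to divide its outcome. These decisions can be separated if one alternative, suitably divided, satisfies every partner at least as well as any given division of the other.

For example, suppose two water authorities with a joint reserve $w$ consider a reservoir whose net value is a random variable (r.v.) $X$. A plausible policy is to reject the reservoir when the reserve is small and to approve it once the reserve exceeds a threshold. A single rational agent may well behave in this way. Can a coalition that is able to rank all projects do so? If not, at which sets of reserves can it approve $X$?

These questions arise from the work of Grechuk, Molyboha, and Zabarankin.⁽¹⁾ Their axioms for mean-deviation analysis allow risk attitudes to depend on wealth, and thereby avoid a paradox of constant risk aversion. However, their Proposition 9 establishes completeness of a coalition's preference only for constant translation invariant utility functionals, which exclude this dependence.

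Comparing alternatives through attainable utilities goes back to Samuelson.⁽²⁾ The closest results on completeness are the aggregation theorem of Gorman,⁽³⁾ the characterizations of transferable utility by Bergstrom and Varian⁽⁴⁾ and Chiappori and Gugl,⁽⁵⁾ and the theory of expected utility syndicates.⁽⁶˒⁷⁾ They rely on concave utility or on price duality, which detects only the convex hulls of upper contour sets. The related Pexider equation for sets has likewise been solved under convexity.⁽⁸⁾ Mean-deviation preferences, however, need not be convex.⁽⁹⁾ Risk sharing without convexity has been studied for cash-additive functionals,⁽¹⁰˒¹¹⁾ for which completeness is automatic.

This work has two aims: (i) to find the restrictions that completeness places on wealth effects without convexity, and (ii) to construct coalitions showing that these restrictions are sharp. The table summarizes the results for a bounded risk.

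| Decision maker | Possible sets of approval levels |
|---|---|
| One mean-deviation agent | Every closed set |
| Complete coalition of rational agents | Exactly the zero sets of almost periodic functions |
| Complete coalition of two mean-deviation agents | At least all finite unions of closed periodic sets |
| Complete coalition with a convex mean-deviation member | Only $\emptyset$ and $\mathbb R$ |

Thus, the threshold policy is impossible, although completeness does not imply wealth independence.

Section 2 introduces the model. Section 3 derives the consequences of completeness. Section 4 constructs coalitions with wealth effects and proves the main result. Section 5 applies the results to project selection. The Appendix contains two longer proofs.

## 2. COOPERATIVE CHOICE

R.v.'s belong to $\mathcal L^2(\Omega)$ on an atomless probability space. Let $\overline X=X-E[X]$, and let $q_X$ be the right-continuous quantile function of $X$. Second order stochastic dominance $X\succcurlyeq_2Y$ means that $\int_0^\alpha q_X\ge\int_0^\alpha q_Y$ for all $\alpha\in[0,1]$. For standard properties of quantiles, see Föllmer and Schied.⁽¹²⁾

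**Definition 1.** A *rational agent* has preferences represented by a continuous functional $U:\mathcal L^2(\Omega)\to\mathbb R$ such that $U(C)=C$ for constants $C$, and $U(X)\ge U(Y)$ whenever $X\succcurlyeq_2Y$. The agent is *strictly risk averse* if $U(X)<E[X]$ for nonconstant $X$, and *convex* if all the sets $\{X:U(X)\ge u\}$ are convex.

Rationality is equivalent to axioms A1–A5 of Grechuk et al.:⁽¹⁾ complete weak order, monotonicity, continuity, finiteness, and risk aversion. It implies $U(X)\le E[X]$.

A *deviation measure*⁽¹³⁾ $\mathcal D$ is a sublinear functional that is invariant under constant shifts and positive on nonconstant r.v.'s. We always assume that it is finite, continuous, and law invariant. Put

$$K=\sup_{X\not\equiv\text{const}}\frac{\mathcal D(X)}{E[X]-\inf X}.$$

If $K\le1$, then $\mathcal D$ is *lower range dominated*.

**Definition 2.** A *mean-deviation agent* has $U(X)=V(E[X],\mathcal D(X))$, where $K<\infty$ and $V$ is continuous, strictly increasing in the first argument, strictly decreasing in the second, and such that

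$$V(m,0)=m,\qquad V(m,d)\le V(m+a,d+aK)\quad\text{for }a\ge0.$$

By Proposition 7 of Grechuk et al.,⁽¹⁾ these are exactly the agents satisfying their mean-deviation axioms. In particular, they are rational.

A *coalition* consists of $n\ge2$ rational agents $U_1,\dots,U_n$. A *division* of $X$ is any $(Y_1,\dots,Y_n)$ with sum $X$. Let $\mathcal S(X)$ be the set of $\mathbf u\in\mathbb R^n$ such that, for every $\epsilon>0$, some division satisfies $U_i(Y_i)>u_i-\epsilon$ for all $i$. This set is closed. The coalition's preference relation⁽¹⁾ is

$$X_1\succeq_cX_2\iff\mathcal S(X_1)\supseteq\mathcal S(X_2).$$

The coalition is *complete* if any two r.v.'s are comparable. The *approval set* of $X$ is

$$\mathcal W(X)=\{w\in\mathbb R:\ w+X\succeq_cw\}.$$

Let $U_c(X)$ be the supremum of $\sum_iU_i(Y_i)$ over divisions of $X$. This functional is monotone, $U_c(X)\le E[X]$, and $U_c(C)=C$. The first proposition is a version of the classical link between completeness and transferable utility.

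**Proposition 1.** *A coalition is complete if and only if*

$$\mathcal S(X)=\Big\{\mathbf u:\ \sum\nolimits_iu_i\le U_c(X)\Big\}\quad\text{for all }X.\tag{1}$$

*In this case, $U_c$ represents $\succeq_c$.*

**Proof.** Sufficiency is clear. The inclusion $\subseteq$ in (1) always holds, with equality for constants. If $C<U_c(X)$, then $\mathcal S(X)\not\subseteq\mathcal S(C)$, so completeness gives $\mathcal S(C)\subseteq\mathcal S(X)$. Since $\mathcal S(X)$ is closed, (1) follows. □

We next fix utility levels and measure compensation in money, a standard Hicksian device.⁽¹⁴⁾ For bounded $X$, the *risk premium* of agent $i$ at wealth $u$ is

$$\pi_i(u,X)=\min\{p:\ U_i(u+p+\overline X)\ge u\}.\tag{2}$$

Definition 1 gives the following properties.

- **(P1)** $U_i(X)\ge u$ if and only if $E[X]\ge u+\pi_i(u,X)$.
- **(P2)** $0\le\pi_i(u,X)\le\|\overline X\|_\infty$ and $|\pi_i(u,X)-\pi_i(u,Y)|\le\|\overline X-\overline Y\|_\infty$.
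- **(P3)** $u+\pi_i(u,X)$ is nondecreasing in $u$.
- **(P4)** $\pi_i(u,X)\le\pi_i(u,Y)$ if $\overline X\succcurlyeq_2\overline Y$.

The *comonotone improvement theorem*⁽¹⁵˒¹⁶⁾ states that for every division $(Y_i)$ of an integrable $X$, there are nondecreasing functions $f_i$, summing to the identity, with $E[f_i(X)]=E[Y_i]$ and $f_i(X)\succcurlyeq_2Y_i$. Such functions are 1-Lipschitz. As in Filipović and Svindland,⁽¹⁷⁾ we combine this with the Arzelà–Ascoli theorem: for bounded $X$, the set

$$\mathcal K(X)=\{f(X)-E[f(X)]:\ f\text{ is 1-Lipschitz}\}$$

is compact in $\mathcal L^\infty$. Its elements have norm at most $2\|X\|_\infty$.

**Proposition 2.** *Let the coalition be complete, and let $X$ be bounded. Then (2), with $U_c$ in place of $U_i$, defines a premium $\pi_c$ satisfying P1–P3, and*

$$\pi_c(u_1+\dots+u_n,X)=\min\sum\nolimits_i\pi_i(u_i,Y_i),\tag{3}$$

*where the minimum is over bounded divisions of $X$. Moreover, for all $w,u\in\mathbb R$, there is $Y\in\mathcal K(X)$ such that*

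$$\pi_c(w+h,X+W)-\pi_c(w,X)\le\pi_1(u+h,Y+W)-\pi_1(u,Y)\tag{4}$$

*for every $h\in\mathbb R$ and every bounded $W$.*

**Proof.** Let $R(\mathbf u,X)$ be the infimum on the right of (3). By P4, comonotone improvement, and P2, it is attained at a division with all $\overline Y_i\in\mathcal K(X)$. We claim that

$$\mathbf u\in\mathcal S(X)\iff E[X]\ge\sum\nolimits_iu_i+R(\mathbf u,X).\tag{5}$$

If the inequality holds, add constants with zero sum to a minimizing division so that $E[Y_i]\ge u_i+\pi_i(u_i,Y_i)$, and apply P1.

Conversely, let $\mathbf u\in\mathcal S(X)$. There are divisions with $\overline{Y_i^k}\in\mathcal K(X)$ and $U_i(Y_i^k)>u_i-1/k$. Their means exceed $u_i-1$ and sum to $E[X]$, so they are bounded. A subsequence converges uniformly to a division with $U_i(Y_i)\ge u_i$, and P1 proves (5).

Put $w=\sum_iu_i$. Applying (1) and (5) to $w+p+\overline X$ shows that $U_c(w+p+\overline X)\ge w$ exactly when $p\ge R(\mathbf u,X)$. This proves (3), and P1–P3 follow as for an individual agent.

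For (4), choose $\mathbf u$ with $u_1=u$ and sum $w$, which is possible because $n\ge2$. Take a minimizing division as above and put $Y=\overline Y_1$. Now use $(Y_1+W,Y_2,\dots,Y_n)$ in (3) at the levels $(u+h,u_2,\dots,u_n)$. □

## 3. CONSEQUENCES OF COMPLETENESS

If all members are convex, conjugation turns (3) into a scalar Pexider equation, whose nonnegative solutions on the line are constant. This is essentially Gorman's argument. Without convexity, we use compactness instead.

**Definition 3.** A number $\tau$ is an *$\epsilon$-period* of $f:\mathbb R\to\mathbb R$ if $\sup_w|f(w+\tau)-f(w)|\le\epsilon$. A continuous $f$ is *almost periodic* if, for every $\epsilon>0$, all sufficiently long intervals contain an $\epsilon$-period.

Bohr's approximation theorem⁽¹⁸⁾ states that these functions are exactly the uniform limits of trigonometric polynomials with arbitrary real frequencies.

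**Proposition 3.** *If the coalition is complete and $X$ is bounded, then $\pi_c(\cdot,X)$ is almost periodic.*

**Proof.** Put

$$\Delta(u,u')=\max_{Y\in\mathcal K(X)}|\pi_1(u,Y)-\pi_1(u',Y)|.$$

Apply (4) with $W=0$ and $h=u'-u$. Then apply it at wealth $w+u'-u$ with $u$ and $u'$ interchanged. This gives

$$\sup_w|\pi_c(w+u'-u,X)-\pi_c(w,X)|\le\Delta(u,u').\tag{6}$$

By P2, the functions $\pi_1(u,\cdot)$, $u\in\mathbb R$, are uniformly bounded and equicontinuous on $\mathcal K(X)$. Given $\epsilon>0$, the Arzelà–Ascoli theorem provides $v_1,\dots,v_N$ such that every $u$ has $\Delta(u,v_j)\le\epsilon$ for some $j$. By (6), $u-v_j$ is an $\epsilon$-period. Thus, as in Bochner's criterion,⁽¹⁸⁾ every real number is within $\max_j|v_j|$ of an $\epsilon$-period.

It remains to prove continuity. Two distinct points of $(0,\epsilon)$ correspond to the same $v_j$, so there is a $2\epsilon$-period $\tau\in(0,\epsilon)$. For $0\le t\le\tau$, P3 gives

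$$-\epsilon\le\pi_c(w+t,X)-\pi_c(w,X)\le3\epsilon.\qquad□$$

A complete coalition has *no wealth effects* if $\pi_c(\cdot,X)$ is constant for every bounded $X$. By P1, this means that $U_c(X+C)=U_c(X)+C$ on bounded r.v.'s.

**Proposition 4.** *A complete coalition has no wealth effects under any one of the following conditions.*

*(a) For every bounded $X$, $\pi_c(w,X)$ converges as $w\to+\infty$.*

*(b) For some member $i$ and every bounded $Y$, $\pi_i(u,Y)$ converges as $u\to+\infty$.*

*(c) Some member is a convex mean-deviation agent.*

**Proof.** An almost periodic function has arbitrarily large $\epsilon$-periods, so it is constant if it converges at $+\infty$. This proves (a). In (b), take $i=1$. By P2, the convergence is uniform on $\mathcal K(X)$. Hence $\Delta(u,u+h)\to0$ for every $h$, and (6) applies. For (c), see the Appendix. □

Premiums are bounded in wealth. Therefore, (a) and (b) cover decreasing and increasing absolute risk aversion, either of the coalition or of just one member.

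## 4. COMPLETE COALITIONS WITH WEALTH EFFECTS

### 4.1 Building blocks

**Definition 4.** A *premium rule* is a function $P:\mathbb R\times\mathcal L^2(\Omega)\to[0,\infty)$ such that

- $P(u,X)$ is $\frac12$-Lipschitz in $u$ and continuous in $X$;
- $P(u,X+C)=P(u,X)$, and $P(u,X)=0$ exactly for constant $X$;
- $X\succcurlyeq_2Y$ implies $P(u,X)\le P(u,Y)+E[X-Y]$.

Let $U_P(X)$ be the unique root $u$ of $u+P(u,X)=E[X]$.

**Proposition 5.** *For a premium rule $P$, the agent $U_P$ is rational and strictly risk averse. If another premium rule $P_c$ satisfies*

$$\min_{Y+Z=X}\{P(u,Y)+P(v,Z)\}=P_c(u+v,X)\quad\text{for all }u,v,X,\tag{7}$$

*then two copies of $U_P$ form a complete coalition with $U_c=U_{P_c}$, and*

$$\mathcal W(X)=\{w:\ P_c(w,X)\le E[X]\}.$$

**Proof.** The numbers $U_P(X)-u$ and $E[X]-u-P(u,X)$ have the same sign. This gives continuity and the other properties in Definition 1. By (7) and constant side payments, a division with $U_P(Y)\ge u$ and $U_P(Z)\ge v$ exists exactly when $E[X]\ge u+v+P_c(u+v,X)$. Thus, $\mathcal S(X)=\{(u,v):u+v\le U_{P_c}(X)\}$, and the assertions follow. □

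The next proposition solves a scalar version of (7). A set $F\subseteq\mathbb R$ is *periodic* if $F+p=F$ for some $p>0$.

**Proposition 6.** *Let $F$ be a finite union of closed periodic sets, and let $T,\kappa>0$. There are functions $\varphi,\varphi_c:\mathbb R\times[0,\infty)\to[0,\infty)$ such that*

*(i) both are $\kappa$-Lipschitz in the first argument, 1-Lipschitz in the second, and vanish when the second is zero;*

*(ii) $\min_{0\le t\le d}\{\varphi(u,t)+\varphi(v,d-t)\}=\varphi_c(u+v,d)$ for all $u,v$ and $d\ge0$;*

*(iii) $\varphi_c(w,T)=0$ if and only if $w\in F$.*

*If $F$ has period $p$, both functions can be chosen $p$-periodic in the first argument.*

**Proof.** We first construct sets $A(u)$ for which $A(u)+A(v)$ depends only on $u+v$. They contain periodic patterns that move with $u$ inside fixed windows. A fixed part masks every sum that would reveal $u$ or $v$ separately.

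Write $F=F_1\cup\dots\cup F_k$, where $F_l$ is closed with period $p_l$. Put $N=10k+3$, and define

$$
\begin{aligned}
A_0&=[0,3N]\cup[6N,7N-1]\cup[10N+1,\infty),\\
A_l^+(u)&=\{5N+10l+x:\ |x|\le1,\ u-p_lx\in p_l\mathbb Z\},\\
A_l^-(u)&=\{5N-10l+y:\ |y|\le2,\ u-p_ly\in F_l\}.
\end{aligned}
$$

Let $A(u)$ be the union of $A_0$ and all $A_l^\pm(u)$. With $J=(10N-1,10N+1)$, put

$$A_c(w)=\big([0,\infty)\setminus J\big)\cup\{10N+z:\ |z|<1,\ w-p_lz\in F_l\text{ for some }l\}.$$

We claim that

$$A(u)+A(v)=A_c(u+v).\tag{8}$$

Since $A_0+A_0=[0,\infty)\setminus J$, only sums in $J$ need checking. Every $A_l^\pm$ lies in $[4N+1,6N]$, so its sum with $A_0$ misses $J$. A sum of points of $A_l^\pm$ and $A_{l'}^\pm$ is within 4 of $10N+10(\pm l\pm l')$. It can lie in $J$ only if $l=l'$ and the signs are opposite. It then equals $10N+z$ with $z=x+y$, and

$$u+v-p_lz\in p_l\mathbb Z+F_l=F_l.$$

Conversely, suppose $|z|<1$ and $u+v-p_lz\in F_l$. Let $x$ be the fractional part of $u/p_l$, and put $y=z-x$. Then $|y|\le2$ and $v-p_ly\in F_l$, so $10N+z\in A_l^+(u)+A_l^-(v)$. This proves (8).

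Now put $c=T/(10N)$ and

$$\varphi(u,t)=\inf\{\kappa|u-u'|+|t-ca|:\ u'\in\mathbb R,\ a\in A(u')\}.$$

Define $\varphi_c$ in the same way from $A_c$. Property (i) holds because all these sets contain zero. Property (iii) follows from the definition of $A_c$ and the closedness of $F$. For periodicity, take $k=1$.

The inequality $\ge$ in (ii) follows from (8) and the triangle inequality. For the reverse inequality, take any $w'$ and $a\in A_c(w')$. By (8), $a=a_1+a_2$ with $a_1\in A(w'-v)$ and $a_2\in A(v)$. Put $t=da_1/a$, or $t=0$ if $a=0$. Then $|t-ca_1|+|d-t-ca_2|=|d-ca|$, so

$$\varphi(u,t)+\varphi(v,d-t)\le\kappa|u+v-w'|+|d-ca|.$$

Taking the infimum over $w'$ and $a$ proves (ii). The minimum is attained by continuity. □

### 4.2 Mean-deviation coalitions

Any deviation measure in Definition 2 becomes lower range dominated after rescaling, so the next result applies to all of them.

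**Proposition 7.** *Let $\mathcal D$ be lower range dominated, let $X_0$ be nonconstant with $E[X_0]=\mathcal D(X_0)/2$, and let $F$ be a finite union of closed periodic sets. There are two identical mean-deviation agents using $\mathcal D$ whose coalition is complete, is itself a mean-deviation agent, and satisfies $\mathcal W(X_0)=F$.*

**Proof.** Apply Proposition 6 with $T=\mathcal D(X_0)$ and $\kappa=1$. Put

$$g(u,d)=\tfrac12d+\tfrac14\varphi(u,d),\qquad g_c(w,d)=\tfrac12d+\tfrac14\varphi_c(w,d).$$

Both functions are $\frac14$-Lipschitz in wealth, and their difference quotients in $d$ lie in $[\frac14,\frac34]$. Let $P(u,X)=g(u,\mathcal D(X))$ and $P_c(w,X)=g_c(w,\mathcal D(X))$.

The functional $\mathcal D-E$ is a continuous law-invariant coherent risk measure,⁽¹³⁾ and so it is consistent with second order dominance.⁽¹⁹⁾ That is, $X\succcurlyeq_2Y$ implies $\mathcal D(X)\le\mathcal D(Y)+E[X-Y]$. Hence $P$ and $P_c$ are premium rules.

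The root $u=V(m,d)$ of $u+g(u,d)=m$ is continuous, strictly increasing in $m$, strictly decreasing in $d$, and equal to $m$ at $d=0$. Since $K\le1$, it also satisfies $u+g(u,d+aK)\le m+a$ for $a\ge0$. Thus, $U_P$ meets Definition 2, and the same argument applies to $U_{P_c}$.

If $Y+Z=X$, Proposition 6(ii) and subadditivity give

$$P(u,Y)+P(v,Z)\ge g_c(u+v,\mathcal D(Y)+\mathcal D(Z))\ge P_c(u+v,X).$$

Equality holds for $Y=\lambda X$, where $\lambda\in[0,1]$ and $t=\lambda\mathcal D(X)$ attains the minimum in (ii) with $d=\mathcal D(X)$. Proposition 5 now applies, and $\mathcal W(X_0)=\{w:\varphi_c(w,T)=0\}=F$. □

### 4.3 Main result

**Proposition 8.** *For $F\subseteq\mathbb R$, the following are equivalent.*

*(a) $F=\mathcal W(X)$ for some complete coalition of rational agents and some bounded $X$.*

*(b) $F$ is the zero set of an almost periodic function.*

*(c) $F$ is a countable intersection of finite unions of closed periodic sets.*

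*(d) $F=\mathcal W(X_0)$, with $X_0$ uniform on $[-5,7]$, for a complete coalition of two identical strictly risk-averse rational agents whose functional $U_c$ is also rational and strictly risk averse.*

**Proof.** Clearly, (d) implies (a). Under (a), $F$ is the zero set of $\max\{\pi_c(\cdot,X)-E[X],0\}$, which is almost periodic by Proposition 3. This gives (b).

*(b) implies (c).* Let $F$ be the zero set of $f$. We may assume $F\ne\mathbb R$. If $f(w_0)\ne0$, Bohr's theorem gives $\lambda_1,\dots,\lambda_k,r>0$ such that $f$ has no zero in

$$\{w:\ \operatorname{dist}(\lambda_l(w-w_0),\mathbb Z)<r\text{ for all }l\}.$$

Countably many of these open sets cover $\mathbb R\setminus F$. The complement of each is a finite union of closed periodic sets.

*(c) implies (d).* Write $F=\bigcap_{j\ge1}F^j$, where each $F^j$ is a finite union of closed periodic sets. We apply Proposition 6 in infinitely many quantile layers, which can be shared independently. Put

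$$L_X(\alpha)=\alpha E[X]-\int_0^\alpha q_X,\qquad\alpha\in[0,1].$$

This function is continuous, concave, and nonnegative, and it vanishes identically only for constant $X$. It is unchanged by constant shifts of $X$ and depends continuously on $X$ in the supremum norm. Also, $L_{Y+Z}\le L_Y+L_Z$, with equality for comonotone $Y$ and $Z$.

Choose nonzero smooth functions $\chi_j\ge0$ with compact support in $I_j=(2^{-j},2^{1-j})$ and $|\chi_j''|\le1$. For continuous concave $L$ on $[0,1]$, put $t_j(L)=-\int_0^1\chi_j''L\ge0$. Integration by parts and disjointness of the supports give

$$t_j(L_X)=\int\chi_j\,dq_X,\qquad\sum_j|t_j(L)-t_j(\widetilde L)|\le\int_0^1|L-\widetilde L|.\tag{9}$$

Let $\varphi^j$ and $\varphi_c^j$ be given by Proposition 6 for $F^j$, $T_j=t_j(L_{X_0})>0$, and $\kappa=2^{-j}$. Define

$$\Psi(u,L)=\int_0^1L+\frac12\sum_j\varphi^j(u,t_j(L)),$$

and define $\Psi_c$ in the same way from $\varphi_c^j$. By (9), the series converge, and both functionals are continuous and nondecreasing in $L$. They are $\frac12$-Lipschitz in $u$. Adding the linear function $a\alpha$ to $L$ increases each of them by $a/2$.

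If $X\succcurlyeq_2Y$, then $L_X\le L_Y+a\alpha$ with $a=E[X-Y]\ge0$. It follows that $P(u,X)=\Psi(u,L_X)$ and $P_c(w,X)=\Psi_c(w,L_X)$ are premium rules.

For $Y+Z=X$, Proposition 6(ii) yields

$$P(u,Y)+P(v,Z)\ge\Psi_c(u+v,L_Y+L_Z)\ge P_c(u+v,X).\tag{10}$$

To attain equality, choose $\mu_j\in[0,1]$ so that $t=\mu_jt_j(L_X)$ attains the $j$th minimum in (ii) with $d=t_j(L_X)$. Let $f$ be a right-continuous function on $(0,1)$ with Stieltjes measure

$$df=\sum\nolimits_j\mu_j1_{I_j}\,dq_X.$$

Both $f$ and $q_X-f$ are nondecreasing and square integrable. Since the space is atomless, $X=q_X(\xi)$ for some $\xi$ uniform on $(0,1)$. The r.v.'s $Y=f(\xi)$ and $Z=X-Y$ are comonotone, and $t_j(L_Y)=\mu_jt_j(L_X)$ by (9). Both inequalities in (10) are then equalities, which proves (7).

Finally, $\int_0^1L_{X_0}=1=E[X_0]$, so

$$P_c(w,X_0)-E[X_0]=\frac12\sum_j\varphi_c^j(w,T_j).\tag{11}$$

The right side is nonnegative and vanishes exactly on $F$. Proposition 5 gives (d). □

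### 4.4 Discussion

The sets in Proposition 8 are the closed sets of the Bohr topology on $\mathbb R$. The agents constructed there assess many quantile layers separately, whereas a mean-deviation agent summarizes dispersion by one number. This difference is visible in the coalition's choices.

Say that a coalition *confines* a bounded $X$ to $B\subseteq\mathbb R$ if $\mathcal W(X)\subseteq B$ and $w+X\succ_cw$ for some $w$. Fix $r\in(0,\frac12)$ and $\lambda_1,\lambda_2>0$ with irrational ratio, and put

$$B_l=\{w:\ \operatorname{dist}(\lambda_lw,\mathbb Z)\le r\},\qquad l=1,2.$$

**Proposition 9.**

*(a) Some complete coalition of two mean-deviation agents confines a bounded r.v. to $B_1$.*

*(b) Some complete coalition of two rational agents confines a bounded r.v. to $B_1\cap B_2$.*

*(c) No complete coalition with a mean-deviation member confines a bounded r.v. to $B_1\cap B_2$.*

**Proof.** For (b), use the construction in Proposition 8 with $F^l=\lambda_l^{-1}\mathbb Z$ for $l=1,2$, and $F^j=\mathbb R$ otherwise. Each $\varphi_c^l(\cdot,T_l)$ is continuous, can be chosen $\lambda_l^{-1}$-periodic, and vanishes only on $F^l$. It is therefore bounded away from zero outside $B_l$. By (11), for small $\epsilon>0$, we have $\mathcal W(X_0+\epsilon)\subseteq B_1\cap B_2$ and $X_0+\epsilon\succ_c0$. The same argument with Proposition 7 and a bounded $X_0$ proves (a). For (c), see the Appendix. □

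The restrictions in Propositions 3, 4, and 9(c) hold for every $n\ge2$, while the constructions use two agents. The restrictions depend on all real wealth levels being admissible, as in the model of Grechuk et al.⁽¹⁾ They therefore do not conflict with Wilson's⁽⁶⁾ syndicates of power utility agents, whose wealth lies in a half-line.

We have not determined the exact class of approval sets for coalitions consisting only of mean-deviation agents, nor whether Proposition 4(c) holds for an arbitrary convex member.

## 5. APPLICATION TO PROJECT SELECTION

**Example 1 (a single authority).** For one mean-deviation agent, any closed set $F$ can be the set of reserves at which a project is approved.

**Detail.** Use $g(u,d)=\frac12d+\frac14\min\{d,\operatorname{dist}(u,F)\}$. As in Proposition 7, this defines a mean-deviation agent. For nonconstant $X$ with $E[X]=\mathcal D(X)/2$, the agent approves $X$ exactly on $F$. □

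**Example 2 (threshold policy).** A coalition that rejects a bounded project at some reserve and approves it at all sufficiently large reserves is incomplete.

**Detail.** If the coalition were complete, rejection at $w_0$ would mean $\pi_c(w_0,X)>E[X]$. By Proposition 3, this inequality would recur in every sufficiently long interval of reserves. □

**Example 3 (alternating policy).** Suppose the reservoir gains 5 or loses 3 with equal probabilities. There are two identical mean-deviation authorities that jointly rank all projects and approve the reservoir exactly when their reserve lies in $\bigcup_{k\in\mathbb Z}[2k,2k+1]$.

**Detail.** The deviation measure $\mathcal D(X)=\frac12E|\overline X|$ is lower range dominated. Here $E[X]=1$ and $\mathcal D(X)=2$, so Proposition 7 applies. It also applies to the nonperiodic set $\mathbb Z\cup\sqrt2\,\mathbb Z$. Thus, "almost periodic" cannot be replaced by "periodic" in Proposition 3, even for mean-deviation agents. □

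## APPENDIX

Both proofs combine (4) with the quadratic penalization of proximal analysis.⁽²⁰⁾ Let agent 1 be the mean-deviation member, so that $\pi_1(u,Y)=g(u,\mathcal D(Y))$ for some function $g$.

For a nonconstant $X_0$ with finitely many values, let $\mathcal E$ be the space of zero-mean functions of $X_0$, with inner product $\langle X,Y\rangle=E[XY]$ and norm $|\cdot|$. This space is finite dimensional, and $\mathcal K(X)\subseteq\mathcal E$ for $X\in\mathcal E$. The set $\Sigma=\{e\in\mathcal E:\mathcal D(e)=1\}$ is compact. Put $b=\max_{e\in\Sigma}|e|$.

By P2, the functions $\pi_c(w,\cdot)$ have a common Lipschitz constant $\ell$ on $\mathcal E$. Hence, for $M>0$ and $X\in\mathcal E$,

$$\pi_c(w,X)+M|X-\overline X_0|^2\ge\pi_c(w,X_0)-\frac{\ell^2}{4M}.\tag{A.1}$$

### Proof of Proposition 4(c)

Suppose $\pi_c(\cdot,X_0)$ is nonconstant. By P2, we may assume that $X_0$ has finitely many values. A nonconstant almost periodic function is not monotone, so there are $w_0<w_1$ with

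$$\gamma=\pi_c(w_1,X_0)-\pi_c(w_0,X_0)>0.$$

Choose $M,\theta>0$ with $\ell^2/(4M)+\theta(w_1-w_0)<\gamma$. The function

$$\Phi(w,X)=\pi_c(w,X)+M|X-\overline X_0|^2-\theta w$$

is continuous and coercive on $(-\infty,w_1]\times\mathcal E$. Let $(w,X)$ minimize it there. By (A.1), $\Phi(w_1,\cdot)>\Phi(w_0,\overline X_0)$, so $h_0=w_1-w>0$.

Put $Q=2M(X-\overline X_0)$ and $\beta(u,Y)=\pi_1(u,Y)+\langle Q,Y\rangle$. For each $u$, let $Y_u\in\mathcal K(X)$ be the r.v. in (4). Minimality of $(w,X)$ and (4) give

$$\beta(u+h,Y)\ge\beta(u,Y_u)+\theta h-M|Y-Y_u|^2\tag{A.2}$$

for all $h\le h_0$ and $Y\in\mathcal E$.

Since agent 1 is convex, so is $\beta(u,\cdot)$. Apply (A.2) with $h=0$ at $Y_u+t(Y-Y_u)$, divide by $t$, and let $t\downarrow0$. This shows that

$$m(u):=\beta(u,Y_u)=\min_{Y\in\mathcal E}\beta(u,Y).$$

The function $m$ is bounded because $Y_u\in\mathcal K(X)$. By P3, $u+m(u)$ is nondecreasing.

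Write $Y_u=d_ue_u$ with $d_u=\mathcal D(Y_u)$ and $e_u\in\Sigma$. Since $\beta(u,de)=g(u,d)+d\langle Q,e\rangle$, the vector $e_u$ minimizes $\langle Q,\cdot\rangle$ on $\Sigma$ when $d_u>0$. When $d_u=0$, choose it to do so. Consequently, $\beta(u',d_{u'}e_u)=m(u')$ for all $u$ and $u'$. With $f(u)=m(u)-\theta u$, two applications of (A.2) give

$$|f(u')-f(u)|\le Mb^2(d_{u'}-d_u)^2\quad\text{whenever }|u'-u|\le h_0.$$

We finish with a Sard-type argument. The numbers $d_u$ lie in a bounded interval, which we divide into $N$ equal parts. The image under $f$ of any interval of length $h_0$ is then covered by $N$ sets of diameter $O(N^{-2})$. Letting $N\to\infty$ shows that $f(\mathbb R)$ has Lebesgue measure zero.

However, $f$ is onto. For any $y$, the number $u^*=\sup\{u:f(u)\ge y\}$ is finite because $m$ is bounded. Since $f(u)+(1+\theta)u$ is nondecreasing, approaching $u^*$ from the left gives $f(u^*)\ge y$, and approaching it from the right gives $f(u^*)\le y$. This is a contradiction. □

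### Proof of Proposition 9(c)

Suppose $\mathcal W(X_0)\subseteq B_1\cap B_2$ and $U_c(w_0+X_0)>w_0$. By continuity of $U_1$, there is $\gamma>0$ with $U_c(w_0+X_0-2\gamma)\ge w_0$. Round $X_0$ down to a multiple of $\gamma$, which can only shrink its approval set. We may thus assume that $X_0$ has finitely many values and

$$\pi_c(w_0,X_0)\le E[X_0]-\gamma.$$

It is nonconstant, since otherwise its approval set would be $\mathbb R$.

Let $\psi(w)=\sum_{l=1}^2\operatorname{dist}(\lambda_lw,\mathbb Z)^2\le\frac12$. Choose $M,\eta>0$ with $\ell^2/(4M)+\eta<\gamma$, and define on $\mathbb R\times\mathcal E$

$$\Phi(w,X)=\pi_c(w,X)+M|X-\overline X_0|^2-\eta\psi(w).$$

Then $-\eta/2\le\inf\Phi\le E[X_0]-\gamma$. For small $\delta\in(0,1)$, choose $(w,X)$ with

$$\Phi(w,X)\le\inf\Phi+\eta\delta^2/2.$$

By (A.1), $\pi_c(w,X_0)<E[X_0]$, so $w\in B_1\cap B_2$. Also, $M|X-\overline X_0|^2\le E[X_0]$. Therefore, $Q=2M(X-\overline X_0)$ and $\mathcal K(X)$ are bounded independently of $\delta$.

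By Kronecker's theorem, the points $(\lambda_1u,\lambda_2u)$, $u\in\mathbb R$, are dense modulo $\mathbb Z^2$. Choose $u_1,\dots,u_N$ for which these points have representatives $z_j\in(0,\frac12-r)^2$ at mutual distances at least $\delta$. We can take $N\ge c\delta^{-2}$, where $c>0$ depends only on $r$.

Let $Y_j=d_je_j$, with $d_j\ge0$ and $e_j\in\Sigma$, be the r.v. in (4) for $u=u_j$. For $j\ne k$, apply (4) with $h=u_k-u_j$ and $W=(d_k-d_j)e_j$. Since $\mathcal D(Y_j+W)=d_k$, near-minimality of $(w,X)$ gives

$$
\begin{aligned}
-\tfrac12\eta\delta^2\le{}&g(u_k,d_k)-g(u_j,d_j)+(d_k-d_j)\langle Q,e_j\rangle\\
&+Mb^2(d_k-d_j)^2-\eta\big(\psi(w+h)-\psi(w)\big).
\end{aligned}\tag{A.3}
$$

The point $(\lambda_1w,\lambda_2w)$ has a representative in $[-r,r]^2$. Its shifts by $\pm(z_k-z_j)$ remain in $[-\frac12,\frac12]^2$, so

$$\psi(w+h)+\psi(w-h)-2\psi(w)=2|z_k-z_j|^2\ge2\delta^2.$$

Add (A.3) to the same inequality with $j$ and $k$ interchanged. With $s_j=2Mb^2d_j-\langle Q,e_j\rangle$, the result is

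$$(d_k-d_j)(s_k-s_j)\ge\eta\delta^2.$$

Since $(x+y)^2\ge4xy$, the $N$ numbers $d_j+s_j$ are at mutual distances at least $2\sqrt\eta\,\delta$. They lie in an interval independent of $\delta$, so $N=O(\delta^{-1})$. This contradicts $N\ge c\delta^{-2}$ for small $\delta$. □
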